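# A short proof of estimation and selection consistency in sparse mixture-of-experts with diverging number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalili, Yang and Da (2025) studied the consistency, sparsity and asymptotic normality of a group-penalized likelihood estimator in mixture-of-experts models with nearly as many features as observations. We derive all three properties from one elementary expansion of the score, written in a norm whose unit ball is thin in the inactive coordinates. The published consistency theorem omits hypotheses that its proof uses, and we show that it is false as printed. We prove it under weaker forms of those hypotheses.

*Keywords:* Mixture-of-experts; Penalized likelihood; Oracle property

## 1. Introduction

Regression studies often record many features, few of which affect the response. Penalties such as the Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001) and the group Lasso (Yuan and Lin, 2006) select these features and estimate their effects in one step. For heterogeneous populations they can be combined with the mixture-of-experts (MOE) model of Jacobs et al. (1991). The log-likelihood is then no longer concave, which complicates the theory.

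Fan and Peng (2004) treated general smooth likelihoods with $p_n=o(n^{1/4})$ parameters. Städler et al. (2010) obtained oracle inequalities for the Lasso in high-dimensional mixtures of regressions. Khalili, Yang and Da (2025), hereafter KYD, considered MOEs with at most $s_n$ relevant features in each expert and in the gate. Their main results, Theorems 3 and 4, give the rate $\sqrt{s_n/n}$ and the oracle property when $s_n(p_n-s_n)=o(n)$. Their proof of the rate works on a Euclidean sphere, computes six types of Hessian block, and ends by comparing some forty terms. Sparsity and normality require further expansions.

The other established route solves the problem on the true support and then checks optimality in the remaining coordinates (Fan and Lv, 2011; Kwon and Kim, 2012; Loh and Wainwright, 2017; Gauss and Nagler, 2024). Under its own tail or design assumptions it produces one sparse solution. A statement about other local maximizers needs an additional argument.

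In this paper we replace the sphere by the boundary of a set that is thin in the inactive coordinates. On this set the likelihood behaves as if it had $O(s_n)$ parameters, and the penalty is steep enough to control the thin directions. One lemma, used with three choices of the thickness, gives the rate, sparsity and normality. No derivative of the mixture density has to be computed.

Several ingredients are borrowed. The boundary comparison, the second-moment bounds and the final central limit argument follow Fan and Li (2001) and Fan and Peng (2004). Writing the likelihood through finitely many linear predictors is used by Städler et al. (2010) and by KYD, who also measure active and inactive coordinates in different norms. Neighbourhoods shaped by a penalty, with a trace as effective dimension, appear for quadratic penalties in Spokoiny (2017).

Section 2 describes the model and the estimator. Section 3 states the results and compares them with the published statements, and Section 4 concludes. Regularity conditions are in Appendix A and proofs in Appendix B.

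## 2. Sparse MOEs and their penalized estimation

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(x,Y)$, where the law of $x\in\mathbb R^{p_n}$ does not involve the parameter. Given $x$, the response has density
$$
f(y;x,\theta)=\sum_{k=1}^K g_k(x;\alpha)\,h(y;\beta_{0k}+\beta_k^\top x,\phi_k),\qquad \log\frac{g_k}{g_K}=\alpha_{0k}+\alpha_k^\top x\quad(k<K).
$$
Here $K$ is fixed, $\sum_k g_k=1$, and $\theta$ collects the unknown parameters. Its true value is $\theta_0$.

A *block* $G$ is either one expert coefficient $\beta_{kj}$ or one gating group $(\alpha_{1j},\dots,\alpha_{K-1,j})$. With $l_n$ the log-likelihood, the objective is
$$
L_n=l_n-R_n,\qquad R_n(\theta)=\sum_G\Big\{r_G(\|\theta_G\|_2)+\frac{\tau_G}{2}\|\theta_G\|_2^2\Big\}.
$$
In this formula $r_G=r_n(\cdot\,;\lambda_G)$, and $(\lambda_G,\tau_G)$ equals $(\lambda_n,0)$ for expert blocks and $(\lambda_n^*,\tau_n^*)$ for gating blocks, with $\tau_n^*\ge0$.

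A block is *active* if $\theta_{0G}\ne0$. Let $s_n\ge1$ be the largest number of active blocks in one expert or in the gate. The active coordinates are those of the active blocks, together with the intercepts and any unknown dispersions. There are $O(s_n)$ of them. For a vector $u$ we write $u_1$ and $u_2$ for its active and inactive parts, padded with zeros when convenient. Thus $\theta_{02}=0$.

## 3. Large-sample study

With $G$ ranging over the active blocks, put
$$
a_n=\max_G\frac{|r_G'(\|\theta_{0G}\|_2)|}{\sqrt n},\qquad b_n=\max_G\frac{|r_G''(\|\theta_{0G}\|_2)|}{n},\qquad w_n=\min_G\|\theta_{0G}\|_2,
$$
and let $q_n=s_n(1+a_n)^2$. In block notation, KYD's conditions on the penalty are as follows.

- **C₀.** Each $r_G$ is continuous and non-decreasing on $[0,\infty)$, vanishes at $0$, and is twice differentiable outside a finite set. For constants $c_1,c_2$, the function $r_G''/n$ is $c_2$-Lipschitz on $(c_1\lambda_G,\infty)$.
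- **C₁.** We have $\tau_n^*=o(n)$, and $\|\theta_{0G}\|_2/\lambda_G\to\infty$ uniformly over active blocks. Uniformly over active gating blocks, $\tau_n^*\|\theta_{0G}\|_2=o\{\sqrt n(1+a_n)\}$ and $a_n=o(\sqrt n\|\theta_{0G}\|_2)$.
- **C₂.** $b_n\to0$.
- **C₃.** $\kappa_n/\sqrt{np_n}\to\infty$, where $\kappa_n$ is the infimum of $r_G'(z)$ over all blocks and $0<z\le\sqrt{p_n/n}\,\log n$.
- **C₃\*.** $\kappa_n^*/\sqrt{ns_np_n}\to\infty$, where $\kappa_n^*$ is the same infimum over $0<z\le\sqrt{s_np_n/n}\,\log n$.

Condition C₃\* implies C₃. If $q_n=O(p_n)$, the slope of the penalty at an active block is at most $\sqrt n\,a_n=O(\sqrt{np_n})$. For large $n$ such a block cannot lie in the steep region, so
$$
w_n>\sqrt{p_n/n}\,\log n\ \text{ under C}_3,\qquad w_n>\sqrt{s_np_n/n}\,\log n\ \text{ under C}_3^*. \tag{1}
$$

### 3.1. Consistency in estimation

**Theorem 1.** *Assume R₁–R₅ of Appendix A, C₀–C₃, $q_n=O(p_n)$ and $q_n^2/\sqrt n\to0$. Assume also one of the following:*

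*(a) the dispersions are known, or the features are uniformly bounded, or the envelopes in R₅ have uniformly bounded second moments;*

*(b) C₃\* holds and $(1+a_n)^4s_np_n=o(n)$.*

*Then, with probability tending to one, $L_n$ has a local maximizer $\widehat\theta_n$, and it can be chosen so that*
$$
\|\widehat\theta_n-\theta_0\|_2=O_p\big\{\sqrt{s_n/n}\,(1+a_n)\big\}.
$$

This is the conclusion of KYD's Theorem 3. When $a_n=O(1)$, the growth conditions in case (b) are exactly theirs: $s_n^2/\sqrt n\to0$ and $s_n(p_n-s_n)=o(n)$. Case (a) needs only the first of these.

The printed Theorem 3 lists neither C₃ nor a bound on $a_n$, and Section 3.3 shows that each omission makes it false. Its published proof invokes C₃ and bounded features, and is written for known dispersions. KYD's supplement also treats $a_n=o(p_n^{-1/2})$ as a consequence of C₂, in the proof of their Theorem 1. Case (a) asks for less than these hypotheses. Case (b) shows that, in the setting of their Theorem 4 with $a_n=O(1)$, no extra assumption on the features or dispersions is needed.

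### 3.2. Sparsity and asymptotic normality

Let $\mathcal I_{n1}$ be the active principal submatrix of the Fisher information at $\theta_0$. Let $R_n'$ and $R_n''$ be the gradient and Hessian of the penalty in the active coordinates. Let $D_n$ be non-random matrices with a fixed number of rows such that $D_nD_n^\top\to D$, a positive definite matrix.

**Theorem 2.** *Assume R₁–R₅, C₀–C₂, C₃\*, $s_n^2/\sqrt n\to0$ and $s_n(p_n-s_n)=o(n)$. Let $\widehat\theta_n$ be any $\sqrt{n/s_n}$-consistent local maximizer of $L_n$.*

*(i) Sparsity: $P(\widehat\theta_{n2}=0)\to1$.*

*(ii) Asymptotic normality: if $s_n^{5/2}/\sqrt n\to0$ and $s_n/\sqrt n=o(w_n)$, then*
$$
\sqrt n\,D_n\mathcal I_{n1}^{-1/2}\Big\{\Big[\mathcal I_{n1}+\frac{R_n''(\theta_{01})}{n}\Big](\widehat\theta_{n1}-\theta_{01})+\frac{R_n'(\theta_{01})}{n}\Big\}\xrightarrow{d}\mathcal N(0,D).
$$

This is KYD's Theorem 4, with "estimator" read as "local maximizer", as it must be. The requirement on $w_n$ is automatic under the conditions of Theorem 1, and in particular when $a_n=O(1)$, by (1) and $s_n\le p_n$. It is also automatic for the Lasso, SCAD and MCP, whatever $a_n$ is. For these penalties $\kappa_n^*\le n\lambda_G$, so C₁ and C₃\* give $w_n/\sqrt{s_np_n/n}\to\infty$.

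### 3.3. Two counterexamples to the printed statement

Take $K=1$ and a Gaussian expert with true intercept $0$ and true variance $1$. Let the $p=\lfloor n^{1/6}\rfloor$ features be independent random signs. The bounds in R₁–R₅ hold, with constants free of $n$, on the ball of radius $1/(2\sqrt p)$. The design matrix $X$ satisfies $X^\top X/n=\mathrm{Id}+o_p(1)$ in operator norm. Both examples meet C₀–C₂ and KYD's growth conditions.

**Example 1 (no slope condition).** Let $\beta^0=(1,0,\dots,0)$, $r_n\equiv0$ and $\lambda_n=1/n$. The asserted rate is $n^{-1/2}$. The only stationary point is the least squares fit, whose error has exact order $\sqrt{p/n}$.

**Example 2 (no bound on $a_n$).** Let $\beta^0=(1,\dots,1)$ and $r_n(z;\lambda)=n\lambda z$ with $\lambda=p^{-1/4}$. Then C₃\* holds, and the asserted rate is of order $p^{1/4}$. At a local maximizer with residual vector $\widehat\varepsilon$, we have $\widehat\phi=\|\widehat\varepsilon\|_2^2/n\ge1-o_p(1)$. Moreover $|X_j^\top\widehat\varepsilon|=n\lambda\widehat\phi$ whenever $\widehat\beta_j\neq0$. If there are $k$ such indices, then
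$$
k(n\lambda\widehat\phi)^2\le\|X^\top\widehat\varepsilon\|_2^2\le\{1+o_p(1)\}\,n^2\widehat\phi .
$$
Hence $k=O_p(\sqrt p)$, and the error is at least $\sqrt{p-k}$, which has order $\sqrt p$.

## 4. Discussion

The proof explains the threshold in C₃. Shrinking the inactive axes by $\sqrt{s_n/p_n}$ lowers the effective dimension from $p_n$ to $s_n$. A slope of larger order than $\sqrt{np_n}$ is what makes the penalty dominate at the ends of the shortened axes.

Like those of KYD, the results concern local maximizers, and we do not claim that the growth conditions are sharp. We have not determined whether C₃ alone suffices in Theorem 1 when every alternative in (a) fails.

## Appendix A. Regularity conditions

We use the following parts of KYD's conditions. As their order estimates also require, the constants $0<m\le M$ do not depend on $n$. The neighbourhood $\Theta^*$ is a Euclidean ball about $\theta_0$ inside the parameter space. Its radius may shrink, provided it is of larger order than the rate in the theorem concerned. Write $\ell=\log f$, and let $\partial_j$ denote differentiation in the $j$th coordinate of $\theta$.

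- **R₁.** The model is identifiable, and its support does not depend on $\theta$.
- **R₂.** Almost surely, $\ell$ is three times differentiable on $\Theta^*$.
- **R₃.** At $\theta_0$, $E\,\partial_j\ell=0$ and $E(\partial_j\ell\,\partial_k\ell)=-E\,\partial_j\partial_k\ell=(\mathcal I_n)_{jk}$.
- **R₄.** The eigenvalues of $\mathcal I_n$ lie in $[m,M]$. At $\theta_0$, $E(\partial_j\partial_k\ell)^2\le M$ and $E(\partial_j\ell\,\partial_k\ell)^2\le M$.
- **R₅.** On $\Theta^*$, $|\partial_j\partial_k\partial_l\ell|\le\mathcal B_{jkl}(x,Y)$, where $E\,\mathcal B_{jkl}\le M$.

## Appendix B. Proofs

We drop the subscript $n$ from $p,s,q,w$. For a bounded non-random sequence $t=t_n>0$, define the norm
$$
N(u)=\|u_1\|_2+t^{-1}\|u_2\|_{3/2}.
$$
Put $e=s+pt^2$ and $\gamma=s^{3/2}+pt$. Under assumption (a) of Theorem 1 we may instead take $\gamma=s^{3/2}+pt^2$. Both theorems follow from the next lemma.

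**Lemma 1.** *Under R₁–R₅ there is $Z_n=O_p(1)$ such that, for all $v$ and all $u$ with $\theta_0+u\in\Theta^*$,*
$$
|l_n'(\theta_0)^\top v|\le Z_n\sqrt{ne}\,N(v), \tag{2}
$$
$$
\big|\{l_n'(\theta_0+u)-l_n'(\theta_0)+n\mathcal I_nu\}^\top v\big|\le Z_n\big\{\sqrt n\,e\,N(u)+n\gamma N(u)^2\big\}N(v). \tag{3}
$$

**Proof.** Let $T$ be diagonal, with entry $1$ at active coordinates and $t$ elsewhere. Then $\operatorname{tr}T^2=O(e)$ and $\|T^{-1}v\|_2\le N(v)$. By R₃ and R₄, the entries of $l_n'(\theta_0)$ and of $W=l_n''(\theta_0)+n\mathcal I_n$ have mean zero and variance at most $Mn$. Hence
$$
E\|Tl_n'(\theta_0)\|_2^2=O(ne),\qquad E\|TWT\|_F^2=O(ne^2),
$$
where $\|\cdot\|_F$ is the Frobenius norm. Markov's inequality gives (2) and $|v^\top Wu|\le O_p(\sqrt n\,e)N(u)N(v)$. By Taylor's theorem, it remains to bound $|l_n'''(\theta)[u,u,v]|$ by $O_p(n\gamma)N(u)^2N(v)$ uniformly on $\Theta^*$.

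The function $\ell$ depends on $\theta$ only through at most $3K-1$ linear forms $\zeta_a(\theta)$, namely the linear predictors and the unknown dispersions. If $F_{abc}$ are its third derivatives in these forms, then
$$
\ell'''(\theta)[u,u,v]=\sum_{a,b,c}F_{abc}\,\zeta_a(u)\zeta_b(u)\zeta_c(v).
$$
Fix a triple $(a,b,c)$, and let $k$ of its three entries be linear predictors. Put $\bar F=\sup_{\Theta^*}|F_{abc}|$ and $x_0=1$. For each $0\le j\le p$, the product $F_{abc}x_j^k$ is itself a third partial derivative of $\ell$ in $\theta$. Thus R₅ gives $E(\bar F|x_j|^k)\le M$.

Let $S$ consist of $0$ and the features that are active somewhere in the model, so that $|S|=O(s)$. For a dispersion, $|\zeta_a(u)|\le N(u)$. For a linear predictor, Hölder's inequality gives $|\zeta_a(u)|\le(\|x_S\|_2+t\|x\|_3)N(u)$. The term $(a,b,c)$ is therefore at most $VN(u)^2N(v)$ in absolute value, where
$$
V=\bar F\,(\|x_S\|_2+t\|x\|_3)^k.
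$$
If $k=0$, then $EV\le M$. If $1\le k\le3$, then $\|x_S\|_2^k\le|S|^{1/2}\sum_{j\in S}|x_j|^k$ and $\|x\|_3^k\le\sum_j|x_j|^k$, so
$$
EV=O(s^{3/2}+pt^k).
$$

This is $O(\gamma)$, except possibly when $k=1$ and we use the choice of $\gamma$ allowed under (a). With known dispersions, $k=1$ does not occur. Under either of the other alternatives in (a), $E(\bar F\|x\|_3)\le E(\bar F\|x\|_2)=O(\sqrt p)$, so $pt$ can be replaced by $\sqrt p\,t\le1+pt^2$.

Thus $EV=O(\gamma)$ in all cases. Sum over the triples and the observations, and apply Markov's inequality. ∎

**Proof of Theorem 1.** Let $\delta=\sqrt{q/n}$. Take $(t,\kappa)=(\sqrt{q/p},\,\kappa_n)$ in case (a), and $(t,\kappa)=(\sqrt{q/(sp)},\,\kappa_n^*)$ in case (b). In both cases $t$ is bounded and
$$
e\le2q,\qquad \gamma\delta\to0,\qquad \kappa t\delta/q\to\infty. \tag{4}
$$
For the middle relation, $\gamma\delta\le2q^2/\sqrt n$ in case (a), and $\gamma\delta\le q^2/\sqrt n+(1+a_n)^2\sqrt{sp/n}$ in case (b). The last relation is exactly C₃ or C₃\*.

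Fix $C>0$ and let $N(u)=C\delta$. The estimates below are uniform in such $u$ and hold for large $n$. Integrate the score along the segment from $\theta_0$ to $\theta_0+u$. By (2)–(4) and $n\delta^2=q$,
$$
l_n(\theta_0+u)-l_n(\theta_0)\le\sqrt2\,Z_nCq-\tfrac12mn\|u_1\|_2^2+o_p(q). \tag{5}
$$

Next, $\|u\|_2=O(\delta)=O(\sqrt{p/n})$, which is $o(w)$ by (1). The norm of each active block therefore stays above $c_1\lambda_G$, and $|r_G''|\le n(b_n+c_2C\delta)=o(n)$ over the range it covers. That norm changes by at most $\|u_G\|_2$. By Taylor's theorem in one variable, convexity of the ridge term and C₁, the penalty of the block falls by at most
$$
2\sqrt n(1+a_n)\|u_G\|_2+o(n)\|u_G\|_2^2 .
$$
There are at most $(K+1)s$ active blocks. Each inactive block lies in the steep region and adds at least $\kappa\|u_G\|_2\ge\kappa\|u_G\|_1/\sqrt K$. By Cauchy–Schwarz,
$$
R_n(\theta_0+u)-R_n(\theta_0)\ge-2\sqrt{K+1}\,Cq+\kappa\|u_2\|_{3/2}/\sqrt K-o(q). \tag{6}
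$$

Since $N(u)=C\delta$, either $\|u_1\|_2\ge C\delta/2$ or $\|u_2\|_{3/2}\ge Ct\delta/2$. In the first case $\frac12mn\|u_1\|_2^2\ge mC^2q/8$. In the second, $\kappa\|u_2\|_{3/2}/\sqrt K\ge mC^2q/8$ by (4). Subtracting (6) from (5) gives
$$
\sup_{N(u)=C\delta}\frac{L_n(\theta_0+u)-L_n(\theta_0)}{q}\le\big(\sqrt2\,Z_n+2\sqrt{K+1}\big)C-\frac{mC^2}{8}+o_p(1).
$$

The variable $Z_n$ does not depend on $C$. Given $\epsilon>0$, a large $C$ thus makes the right side negative with probability at least $1-\epsilon$ for all large $n$. On that event, the maximum of $L_n$ over the compact set $\{\theta_0+u:N(u)\le C\delta\}$ is attained at an interior point, which is a local maximizer. Take $\widehat\theta_n$ from the smallest integer $C$ for which this happens. Then $\|\widehat\theta_n-\theta_0\|_2=O_p(\delta)$. ∎

**Proof of Theorem 2.** Put $u=\widehat\theta_n-\theta_0$, so that $\|u\|_2=O_p(\sqrt{s/n})$. The growth conditions give $sp=o(n)$ and $s^4=o(n)$.

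*Part (i).* With probability tending to one, every inactive block of $\widehat\theta_n$ has norm at most $\sqrt{sp/n}\,\log n$. For $0<z<1$, moving to $\widehat\theta_n-zu_2$ then lowers the penalty by at least $z\kappa_n^*\|u_2\|_1/\sqrt K$. Letting $z\downarrow0$, local maximality gives
$$
\kappa_n^*\|u_2\|_1/\sqrt K\le l_n'(\widehat\theta_n)^\top u_2. \tag{7}
$$

Take $t=1$. Cauchy–Schwarz gives $\|u_2\|_{3/2}^3\le\|u_2\|_1\|u_2\|_2^2$, and hence
$$
N(u_2)\le\|u_2\|_1,\qquad N(u)^2N(u_2)\le2\|u\|_2^2\|u_2\|_1 .
$$
The geometric mean of these inequalities is $N(u)N(u_2)\le\sqrt2\|u\|_2\|u_2\|_1$. Also $|u_2^\top\mathcal I_nu|\le M\|u\|_2\|u_2\|_1$. Lemma 1 with $v=u_2$ now yields
$$
|l_n'(\widehat\theta_n)^\top u_2|\le O_p\big(\sqrt{np}+\sqrt{ns}+p\sqrt s+s^{5/2}+sp\big)\|u_2\|_1=O_p(\sqrt{nsp})\,\|u_2\|_1 .
$$
By C₃\*, this bound and (7) force $u_2=0$ with probability tending to one.

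*Part (ii).* Work on the event $u_2=0$, and let $l_{n1}'$ be the active part of the score. Since $\|u\|_2=o_p(w)$, with probability tending to one the penalty is differentiable in the active coordinates at $\widehat\theta_n$, and $l_{n1}'(\widehat\theta_n)=R_n'(\widehat\theta_{n1})$. Apply (3) with $t=1/p$ and $v_2=0$. With remainders measured in Euclidean norm,
$$
l_{n1}'(\widehat\theta_n)=l_{n1}'(\theta_0)-n\mathcal I_{n1}u_1+O_p(s^{5/2}). \tag{8}
$$

We next expand the penalty, whose ridge part has a constant Hessian. The Hessian of $\vartheta\mapsto r_G(\|\vartheta\|_2)$ is
$$
r_G''(\rho)\,P+\frac{r_G'(\rho)}{\rho}(\mathrm{Id}-P),\qquad \rho=\|\vartheta\|_2,\quad P=\vartheta\vartheta^\top/\rho^2 .
$$
Consider it within distance $O(\sqrt{s/n})=o(w)$ of an active $\theta_{0G}$. For an expert block $P=1$, and the Hessian is $c_2n$-Lipschitz by C₀. For a gating block, C₀–C₂ give $r_G''(\rho)=o(n)$ and $r_G'(\rho)/\rho=o(n)$. It follows that $(r_G'/\rho)'=(r_G''-r_G'/\rho)/\rho=o(n/w)$, while $P$ is $O(1/w)$-Lipschitz. In both cases the Hessian has Lipschitz constant at most $c_2n+o(n/w)$, uniformly in $G$. Summing over blocks,
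$$
R_n'(\widehat\theta_{n1})=R_n'(\theta_{01})+R_n''(\theta_{01})u_1+O_p(s+s/w). \tag{9}
$$

The remainders in (8) and (9) are $o_p(\sqrt n)$, so
$$
\{n\mathcal I_{n1}+R_n''(\theta_{01})\}u_1+R_n'(\theta_{01})=l_{n1}'(\theta_0)+o_p(\sqrt n).
$$
Multiply by $n^{-1/2}D_n\mathcal I_{n1}^{-1/2}$, noting that $D_n\mathcal I_{n1}^{-1/2}$ has bounded operator norm. The left side becomes the statistic in the theorem. The right side becomes $n^{-1/2}\sum_i\xi_{ni}+o_p(1)$, where the $\xi_{ni}$ are independent, identically distributed and centred, with covariance $D_nD_n^\top\to D$. By R₄, $E\|\xi_{n1}\|_2^4=O(s^2)=o(n)$. This is Lyapunov's condition, and the central limit theorem completes the proof. ∎
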